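# Two Exceptional Neurons Achieve the Critical Width for Uniform Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai (2023) showed that no network narrower than $w^*_{\min}=\max(d_x,d_y)$ is a universal approximator, and that leaky-ReLU networks attain this critical width in $L^p$ whenever it is at least two. For the uniform norm, Cai attained it with a construction that uses at least $d_x$ FLOOR neurons. We ask how many neurons in an entire leaky-ReLU network must be changed to pass from $L^p$ to uniform approximation without adding width. Two are enough in all dimensions. One is not enough when $d_x=d_y\ge2$, even if its activation is an arbitrary function. When $d_x\ge4$ is even, the two can be one FLOOR neuron and one absolute-value neuron, so a single discontinuous neuron attains the critical width. In that construction, the FLOOR neuron reduces the input to a complex of half its dimension, and the absolute value creates all self-intersections of the image at once. The lower bound rests on a linking argument for the level sets of a hidden neuron.

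## 1 Introduction

The width that a deep network needs for the universal approximation property (UAP) depends on the norm. Consider maps from a compact domain in $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$. Cai (2023) proved that width $w^*_{\min}=\max(d_x,d_y)$ is necessary for every choice of activations. If $w^*_{\min}\ge2$, leaky-ReLU networks of this width have the UAP in $L^p$. In the uniform norm ($C$-UAP), the same networks can need twice as much width (Hwang, 2023; Chu & Weinkove, 2026).

Cai recovered the critical width for $C$-UAP by admitting the FLOOR activation. That construction rounds every input coordinate, packs the result into one number, and unpacks the output with further FLOOR neurons. The number of discontinuous neurons therefore grows with the dimensions.

We measure the distance between these two results. In a leaky-ReLU network, call a neuron *exceptional* if it has some other activation. How many exceptional neurons, counted over all layers, does $C$-UAP at the critical width require? The smallest number that works in all dimensions turns out to be two. For example, when $d_x=d_y=8$, the minimum width is 16 with no exceptional neuron (Chu & Weinkove, 2026). We show that it is 9 with the best choice of one, and 8 with one FLOOR and one absolute value (ABS). Table 1 collects the results.

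**Table 1.** Minimum width for $C$-UAP. UOE is Cai's continuous activation with a universal ordering of extrema.

| Dimensions | Neurons | Minimum width | References |
|---|---|---|---|
| all | UOE, unlimited FLOOR | $w^*_{\min}$ | Cai (2023) |
| $d_y\le 2d_x$ | leaky-ReLU | $>w^*_{\min}$ | Johnson (2019); Kim et al. (2024) |
| $d_x=d_y\in\{2,3,4,7,8\}$ | leaky-ReLU | $2w^*_{\min}$ | Chu & Weinkove (2026) |
| $2\le 2\lfloor d_x/2\rfloor\le d_y\le d_x$ | continuous monotone, one arbitrary neuron | $>w^*_{\min}$ | **Theorem 1** |
| $d_x\ge4$ even | leaky-ReLU, one FLOOR, one ABS | $w^*_{\min}$ | **Theorem 2** |
| $w^*_{\min}\ge2$ | leaky-ReLU, two FLOOR | $w^*_{\min}$ | **Theorem 3** |
| $d_x$ even | UOE, one FLOOR | $w^*_{\min}$ | **Corollary 4** |

### 1.1 Contributions

1) We prove a width lower bound that survives the insertion of one completely arbitrary neuron at any depth.
2) We attain the critical width with a single discontinuous neuron in every even input dimension.
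3) We show that two exceptional neurons always suffice, which determines the exact number whenever $d_x=d_y\ge2$.

### 1.2 Related work

**Lower bounds.** Johnson (2019) used the fact that narrow monotone networks are close to injective maps followed by projections. Kim et al. (2024) obstructed such maps by a stable self-intersection. Hwang (2023) used a double cover of the circle, and Chu & Weinkove (2026) used double covers of projective spaces. Lemma 11 adapts the first two obstructions to spaces that need not be manifolds. Ren & Lim (2026) used linking numbers to limit narrow monotone networks. These arguments require every neuron to be continuous and monotone, or nearly injective.

**Upper bounds.** The encoder-memorizer-decoder scheme of Park et al. (2021), which Cai (2023) adapted to FLOOR, quantizes all input coordinates. So does the construction of Cheng et al. (2026), who minimize the total number of neurons for scalar targets. Without exceptional neurons, leaky-ReLU attains the critical width when $d_y>2d_x$ (Hwang, 2023). Like Cai, we rely on the theorem of Duan et al. (2022) that leaky-ReLU networks approximate flow maps with no extra width.

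**Dimension theory and general position.** Splitting space into neighborhoods of a skeleton and its dual is classical. It underlies maps with thin fibers (see Balitskiy & Berdnikov, 2022). Krieg et al. (2024) used a related coloring to recover a vector from logarithmically many adaptive continuous measurements. Our generic perturbations follow Whitney and Sauer et al. (1991), and removing double points through a free boundary is a standard device of embedding theory. The task here is to carry out these operations with no spare coordinate and with one neuron each.

### 1.3 Organization

Section 2 states the results. Sections 3 and 4 describe the roles of the FLOOR and ABS neurons, Section 5 explains the lower bound, and Section 6 lists the cases left open. Complete proofs are in the appendices.

## 2 Main results

A network is a composition
$$F=T_{L+1}\circ\sigma_L\circ T_L\circ\cdots\circ\sigma_1\circ T_1 .$$
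The $T_l$ are affine, and $\sigma_l$ applies a function $\mathbb R\to\mathbb R$ to each coordinate, or *neuron*. Different neurons may use different functions. The width is the size of the largest hidden layer.

Leaky-ReLU is $\max(t,\alpha t)$ for a fixed $\alpha\in(0,1)$. A leaky-ReLU network *with one FLOOR neuron* has at most one neuron with activation $\lfloor t\rfloor$ in the whole network, and similar phrases are read in the same way. A class of networks has $C$-UAP if it approximates every $f^*\in C(\mathcal K,\mathbb R^{d_y})$ uniformly on $\mathcal K=[0,1]^{d_x}$. By extension and rescaling, our upper bounds hold on all compact sets, and our lower bounds hold on those with nonempty interior.

### 2.1 One exceptional neuron

**Theorem 1.** *Let $d_x\ge2$ and $2\lfloor d_x/2\rfloor\le d_y\le d_x$. There are $f^*\in C(\mathcal K,\mathbb R^{d_y})$ and $\varepsilon>0$ such that $\sup_{\mathcal K}|F-f^*|\ge\varepsilon$ for every network $F$ of width at most $d_x$ in which all neurons but one have continuous monotone activations.*

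The remaining activation need not be measurable, and it may be chosen with knowledge of $f^*$.

### 2.2 Two exceptional neurons

**Theorem 2.** *Let $d_x\ge4$ be even and let $d_y$ be arbitrary. Leaky-ReLU networks with one FLOOR neuron and one ABS neuron have $C$-UAP at width $\max(d_x,d_y)$.*

When $d_x=d_y$, Theorem 1 shows that neither neuron can be dropped. If both exceptional neurons may be discontinuous, parity plays no role.

**Theorem 3.** *Let $\max(d_x,d_y)\ge2$. Leaky-ReLU networks with two FLOOR neurons have $C$-UAP at width $\max(d_x,d_y)$. One FLOOR neuron is enough if $d_y>d_x$ or $d_y=1$.*

In the omitted case $d_x=d_y=1$, the proof of Lemma 8 in Cai (2023) already uses just one exceptional neuron.

We can also allow any continuous activations and count only the discontinuous neurons.

**Corollary 4.** *If $d_x$ is even, UOE networks with one FLOOR neuron have $C$-UAP at width $\max(d_x,d_y)$. If also $d_y=d_x$, then one is the least number of discontinuous neurons that gives $C$-UAP at this width, over all choices of activations.*

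## 3 Halving the dimension with one FLOOR neuron

Let $\mathcal N_w$ consist of the maps $\mathbb R^w\to\mathbb R^w$ that are, on each compact set, uniform limits of leaky-ReLU networks of width $w$.

**Lemma 5.** *The class $\mathcal N_w$ is closed under composition. It contains:*

1. *affine maps and coordinatewise continuous monotone maps;*
2. *flow maps of smooth compactly supported vector fields;*
3. *shears $(y,z)\mapsto(y,z+h(y))$, for continuous $h$ and any splitting of the coordinates;*
4. *maps $\mathrm{id}+\kappa$, where $\kappa$ has Lipschitz constant at most $1/2$.*

An *$a$-complex* will mean a finite union of closed $a$-dimensional faces of the unit grid.

**Lemma 6.** *Let $n=2b$ and $\delta>0$. There are a leaky-ReLU network $U$ of width $n$ with one FLOOR neuron, a map $S\in\mathcal N_n$, a $(b-1)$-complex $P\subset\mathbb R^{n-1}$, and a continuous map $r(p,t)=(r_1(p),r_2(t))$ such that*
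$$S(U(x))\in P\times[0,1],\qquad |r(S(U(x)))-x|_\infty\le\delta\qquad\text{for all }x\in[0,1]^n .$$

The idea is a majority vote. Among $2b-1$ real numbers, either $b$ are near integers or $b$ are near half-integers. Once the outcome is known, a continuous staircase function rounds $b$ of them exactly.

At width $n$ there is no free coordinate in which to hold the vote. We therefore add a large multiple of the vote margin to the last input coordinate and apply FLOOR to the sum. The sign of the resulting integer gives a valid outcome, and subtracting the margin again recovers the last coordinate approximately.

## 4 Creating all crossings with one ABS neuron

It remains to approximate continuous maps on $P\times[0,1]$. If the width exceeds twice the dimension of this set, generic maps are embeddings and leaky-ReLU suffices.

**Lemma 7.** *Let $P\subset\mathbb R^{w-1}$ be an $a$-complex. Suppose that $X=P\times[0,1]$ and $w\ge2a+3$, or that $X=P\times\{0\}$ and $w\ge 2a+2$. Then every continuous $g:X\to\mathbb R^w$ is a uniform limit on $X$ of maps in $\mathcal N_w$.*

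When the width equals the input dimension, Lemma 6 gives $w=2\dim X$. A generic map then has finitely many double points, and small perturbations cannot remove them. Their number is unbounded, but a single fold
$$A(y_1,\dots,y_w)=(y_1,\dots,y_{w-1},|y_w|)$$
produces all of them.

**Lemma 8.** *Let $P\subset\mathbb R^{w-1}$ be an $a$-complex, let $X=P\times[0,1]$, and let $w=2a+2\ge4$. Then every continuous $g:X\to\mathbb R^w$ is a uniform limit on $X$ of maps $H_2\circ A\circ H_1$ with $H_1,H_2\in\mathcal N_w$.*

At each double point, we mark on one of the two sheets a narrow flap that runs to the free end $P\times\{1\}$. The flap is attached to the rest of the complex along a disk, its *crease*. We deform space so that the image lies above a hyperplane and all creases lie on it. Reflecting the flaps across the hyperplane gives an embedding, which leaky-ReLU networks can approximate. The ABS neuron folds the flaps back.

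## 5 Level sets of the exceptional neuron

Let $\mathcal H_d$ be the class of locally uniform limits of homeomorphisms of $\mathbb R^d$. It is closed under composition and contains all affine maps. It also contains all coordinatewise continuous monotone maps: add $\pm\eta t$ to each function and let $\eta\to0$. Hence it contains every network $\mathbb R^d\to\mathbb R^d$ of width at most $d$ with continuous monotone activations.

On a level set of its input, the exceptional neuron is constant, so there the whole network agrees with a map in $\mathcal H_d$. The difficulty is that the earlier layers choose these level sets, and Lemma 6 shows that they can be very thin. We prove that one of them is still large in the following sense. All homology and cohomology has coefficients in $\mathbb Z/2$, and $H_c^*$ denotes Alexander–Spanier cohomology with compact supports.

**Definition 9.** A proper continuous map $\pi$ from a locally compact metrizable space $L$ to $\mathbb R^k$ is *essential* if $\pi^*:H^k_c(\mathbb R^k)\to H^k_c(L)$ is nonzero.

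**Lemma 10.** *Let $d\ge2$. There are at most two disjoint open sets $V_i\subset[0,1]^d$, with proper maps $\pi_i:V_i\to\mathbb R^{k_i}$ and $d/2\le k_i\le d/2+1$, that have the following property. For every $\Phi\in\mathcal H_d$ there are $i$ and $t$ such that the restriction of $\pi_i$ to $V_i\cap\{\Phi_1=t\}$ is essential.*

For $d\ge3$, the $V_i$ are tubes around two linked spheres. If no level set blocked either tube, a hyperplane would separate the images of two linked cycles under a homeomorphism.

We then place in each tube a target that forces a self-intersection on any essential set.

**Lemma 11.** *In each case below, there are a compactly supported continuous $\psi:\mathbb R^k\to\mathbb R^m$ and $\varepsilon>0$ such that the conclusion holds for every essential $\pi:L\to\mathbb R^k$.*

*(a) If $m=2k\ge2$, no continuous injective $H:L\to\mathbb R^m$ satisfies $|H-\psi\circ\pi|<\varepsilon$.*

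*(b) If $2\le k\le m\le2k-2$, no continuous injective $(H',H''):L\to\mathbb R^m\times\mathbb R$ satisfies $|H'-\psi\circ\pi|<\varepsilon$.*

## 6 Conclusion

Combining our theorems with those of Johnson (2019), Hwang (2023) and Kim et al. (2024), the least number of exceptional neurons for $C$-UAP at width $w^*_{\min}\ge2$ is

- zero if $d_y>2d_x$;
- one if $d_x<d_y\le2d_x$ or $d_y=1$;
- two if $2\le2\lfloor d_x/2\rfloor\le d_y\le d_x$.

For $2\le d_y<2\lfloor d_x/2\rfloor$, it is one or two, and we have not determined which. We also do not know whether one discontinuous neuron, helped by continuous nonmonotone ones, is enough when $d_x$ is odd and $2\le d_y\le d_x$. Our constructions give no bound on the depth.

## A Proof of the lemmas

### A.1 Proof of Lemma 5

We use two results of Duan et al. (2022):

- A continuous monotone function on a compact interval is a uniform limit of leaky-ReLU networks of width one.
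- If a vector field $v(y,s)$ on $\mathbb R^w$ is bounded, smooth, and uniformly Lipschitz in $y$, its flow maps belong to $\mathcal N_w$.

The class $\mathcal N_w$ is closed under locally uniform limits, and under composition by uniform continuity on compact sets. On a bounded set, a leaky-ReLU neuron can act as the identity: add a large bias and subtract it afterwards. This gives items 1 and 2.

For item 3, we may assume that $h$ is smooth and compactly supported. The shear is then the time-one flow of $(0,h(y))$.

For item 4, we may assume that $\kappa$ is bounded, by projecting its values onto a large ball, and smooth, by mollifying. The diffeomorphisms $\mathrm{id}+s\kappa$, $0\le s\le1$, form the flow of $v(y,s)=\kappa((\mathrm{id}+s\kappa)^{-1}y)$. This field is bounded, smooth and 1-Lipschitz in $y$. ∎

### A.2 Proof of Lemma 6

Write $x=(x',t)$ with $x'\in\mathbb R^{2b-1}$. Fix an integer $N\ge2/\delta$, and put $M=12(N+1)$ and $\eta=1/(M+1)$. For $u\in\mathbb R^{2b-1}$, let $\mu(u)$ be the median of the numbers $\operatorname{dist}(u_i,\mathbb Z)$. It is 1-Lipschitz in the maximum norm. Set
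$$h(u)=M\big(\mu(u)-\tfrac14\big).$$

The map $x\mapsto(Nx',\,Nt+h(Nx'))$ belongs to $\mathcal N_n$. Approximate it on $[0,1]^n$ by a network, with error at most $\eta$ in each coordinate, and apply FLOOR to the last coordinate. This defines $U(x)=(u,j)$ with $j\in\mathbb Z$. With $\tau=j-h(u)$, we have
$$|u-Nx'|_\infty\le\eta,\qquad|\tau-Nt|\le1+\eta+M\eta=2 .$$
In particular, $\tau\in[-2,N+2]$. There are two cases.

- If $j\le0$, then $h(u)\le2\le N+1$, so $\mu(u)\le1/3$.
- If $j\ge1$, then $h(u)\ge-(N+1)$, so $\mu(u)\ge1/6$.

Put $\beta=\min(\max(j,0),1)$, $R=N+3$, and $v=u+\beta(R+\frac12)\mathbf 1$. Since $\operatorname{dist}(z+\frac12,\mathbb Z)=\frac12-\operatorname{dist}(z,\mathbb Z)$, in both cases at least $b$ coordinates of $v$ lie within $1/3$ of an integer.

The point $v$ lies in the box $Q_\beta=[-1,N+1]^{n-1}+\beta R\mathbf 1$. The boxes $Q_0$ and $Q_1$ are disjoint, so there is a continuous function $\tilde h$ equal to $h(v-\beta(R+\frac12)\mathbf 1)$ on $Q_\beta$.

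Let $s:\mathbb R\to\mathbb R$ equal $i$ on $[i-\frac13,i+\frac13]$ for each integer $i$, and interpolate linearly in between. Define $S$ as the composition
$$(u,j)\mapsto(v,j)\mapsto(v,\,j-\tilde h(v))=(v,\tau)\mapsto\Big(s(v),\frac{\tau+2}{N+4}\Big),$$
where $s$ acts coordinatewise. The first two maps are shears and the third is coordinatewise monotone, so $S\in\mathcal N_n$.

The point $s(v)\in Q_\beta$ has at most $b-1$ noninteger coordinates. It therefore lies in the union $P$ of the $(b-1)$-dimensional grid faces in $Q_0\cup Q_1$. Take $r_1(p)=(p-\beta R\mathbf 1)/N$ on $Q_\beta$ and $r_2(z)=((N+4)z-2)/N$. Their errors are at most $(\frac13+\frac12+\eta)/N$ and $2/N$, respectively. ∎

### A.3 Proof of Lemma 7

We need two auxiliary lemmas. We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998, §2.8). In particular, a nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

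**Lemma 12.** *Let $E:\mathbb R^w\to\mathbb R^w$ be polynomial, and let $Z$ be a bounded semialgebraic set of pairs of distinct points. If $\dim Z<w$, then for almost every linear map $M$ there is $c>0$ with*
$$|(E+M)(x)-(E+M)(y)|\ge c|x-y|\qquad\text{for all }(x,y)\in Z .$$
*If $\dim Z=w$, the same holds for the pairs in $Z$ with $|x-y|$ sufficiently small.*

*Proof.* Consider the set of tuples
$$\Big(x,\ y,\ \frac{x-y}{|x-y|},\ \frac{E(x)-E(y)}{|x-y|}\Big),\qquad(x,y)\in Z .$$
It is bounded and semialgebraic, of dimension $\dim Z$. In the first case, let $C$ be its closure. In the second, let $C$ be the part of its closure where $x=y$. Either way, $C$ is compact and $\dim C<w$.

For each $(x,y,v,z)\in C$, the equation $z+Mv=0$ imposes $w$ independent conditions on $M$, because $|v|=1$. Hence almost every $M$ satisfies none of these equations. For such $M$, the quantity $|z+Mv|$ is bounded away from zero on a neighborhood of $C$. In the second case, this neighborhood contains all tuples with $|x-y|$ small, by compactness. ∎

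**Lemma 13.** *Let $X\subset\mathbb R^w$ be compact, let $G:\mathbb R^w\to\mathbb R^w$ be smooth, and put $G_\lambda(x)=G(x-\lambda e_w)$. Suppose that, for some $c>0$,*
$$|G_\lambda(x)-G_\lambda(y)|\ge c|x-y|\qquad\text{for all }x,y\in X,\ \lambda\in[0,2].$$
*If $G_2$ agrees on $X$ with a map in $\mathcal N_w$, then so does $G$.*

*Proof.* The second derivatives of $G$ are locally bounded, so $G_{\lambda'}-G_\lambda$ has Lipschitz constant at most $C|\lambda'-\lambda|$ on $X$, for some $C>0$. If $|\lambda'-\lambda|\le c/(2C)$, then
$$\kappa=(G_{\lambda'}-G_\lambda)\circ(G_\lambda|_X)^{-1}$$
is $\frac12$-Lipschitz on $G_\lambda(X)$. By Kirszbraun's theorem, it extends to $\mathbb R^w$ with the same constant. Then $G_{\lambda'}=(\mathrm{id}+\kappa)\circ G_\lambda$ on $X$. Finitely many such steps lead from $\lambda=2$ to $\lambda=0$, and Lemma 5 applies to each. ∎

*Proof of Lemma 7.* Put $X^+=P\times[-2,1]$, let $B$ be a box containing $P$, and fix $\varepsilon>0$. Choose a smooth map that is the identity near $B\times[-2,-1]$ and is within $\varepsilon/2$ of $g$ on $X$. Approximating it in $C^1$ on $B\times[-2,1]$ gives a polynomial map $E$ with
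$$|E-g|<\varepsilon\ \text{ on }X,\qquad\|DE-I\|<\tfrac12\ \text{ on }B\times[-2,-1].\tag{1}$$
Both conditions persist under $C^1$-small perturbations. By the second condition, Kirszbraun's theorem and Lemma 5, $E$ is injective on $P\times[-2,-1]$ and agrees there with a map in $\mathcal N_w$.

If $X=P\times[0,1]$, let $Z$ consist of all pairs of distinct points of $X^+$, so that $\dim Z\le2a+2<w$. If $X=P\times\{0\}$, keep only the pairs with equal last coordinates, so that $\dim Z\le2a+1<w$. By Lemma 12, after a small linear perturbation $E$ satisfies the hypotheses of Lemma 13. Hence it agrees on $X$ with a map in $\mathcal N_w$. ∎

### A.4 Proof of Lemma 8

Here $w=2a+2$ and $a\ge1$. Take $X^+$ as above and a polynomial map $E$ satisfying (1). Call $p$ the *base* of a point $(p,t)\in X^+$.

**Step 1: general position.** After a small perturbation of $E$, we may assume the following.

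- (i) For some $c>0$, we have $|E(x)-E(y)|\ge c|x-y|$ whenever $x,y\in X^+$ are sufficiently close.
- (ii) Only finitely many pairs $\{x_i,y_i\}$ of distinct points of $X^+$ satisfy $E(x_i)=E(y_i)$.
- (iii) The bases of all the $x_i$ and $y_i$ are distinct, and they lie in relative interiors of $a$-dimensional faces of $P$.

To see this, add a polynomial map $Q$ of degree at most three. Such maps take arbitrary values at any four distinct points. Thus identifying a given pair imposes $w$ independent affine conditions on $Q$, and identifying two different unordered pairs imposes $2w$.

The set of all pairs has dimension $w$, which gives (ii) for almost every $Q$. Pairs with a base in a lower-dimensional face form a set of dimension at most $w-1$. Pairs with equal bases form a set of dimension $a+2<w$. Configurations of two different pairs sharing a base have dimension at most $2w-a<2w$. This gives (iii) for almost every $Q$. Property (i) follows from Lemma 12 and Fubini's theorem.

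**Step 2: flaps and creases.** Since $E$ is injective on $P\times[-2,-1]$, we can label each pair so that $x_i=(p_i,t_i)$ with $t_i>-1$. Choose $s_i\in(-1,t_i)$, and for large $\ell$ put
$$N_i=\{(p,t)\in X^+:t\ge s_i+\ell|p-p_i|^2\},\qquad C_i=\{(p,t)\in X^+:t=s_i+\ell|p-p_i|^2\}.$$
By (iii), the flaps $N_i$ are disjoint, and $X^+$ is contained near $N_i$ in an affine $(a+1)$-plane $\Pi_i$. Of all the points $x_j,y_j$, the flap $N_i$ contains only $x_i$, and the crease $C_i$ contains none. In the coordinates $(p,\,t-\ell|p-p_i|^2)$ on $\Pi_i$, the crease is a flat closed $a$-disk.

By (i), $E|_{\Pi_i}$ is an immersion at each point of $C_i$. It is also injective on $C_i$, so it embeds a neighborhood of $C_i$ in $\Pi_i$. Moreover, $E(C_i)$ is disjoint from $E(X^+\setminus C_i)$. We can therefore choose small open neighborhoods $\Sigma_i\cong\mathbb R^{a+1}$ of $C_i$ in $\Pi_i$ such that:

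- $\Sigma_i$ contains none of the $x_j,y_j$;
- the submanifolds $E(\Sigma_i)$ have disjoint closures;
- $E(\Sigma_i)$ misses the compact set $E(X^+\setminus\Sigma_i)$.

Take disjoint tubular neighborhoods $O_i$ of the $E(\Sigma_i)$, with $O_i$ missing $E(X^+\setminus\Sigma_i)$. The normal bundles are trivial, so there are smooth charts
$$(O_i,E(\Sigma_i))\cong(\mathbb R^w,\mathbb R^{a+1}\times0).$$
No double point $E(x_j)$ lies in any $O_i$.

Let $c_i$ be the origin of the $i$th chart. In that chart, let $D_i\subset E(\Sigma_i)$ be a closed disk about $c_i$, of radius $R_i$, whose interior contains $E(C_i)$. Put
$$Y=E(X^+)\cup\bigcup_iD_i .$$
This set is compact, and $Y\cap O_i\subset E(\Sigma_i)$.

**Step 3: moving the creases onto a supporting hyperplane.** The set $Y$ is a finite union of smooth images of $(a+1)$-dimensional cells, and $a+1<w-1$. So for almost every direction and every $i$, the line through $c_i$ in that direction meets $Y$ only at $c_i$ and is not tangent to $D_i$ there. Use orthonormal coordinates $(z',z_w)$ whose last axis has such a direction.

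The projection $z\mapsto z'$ embeds a neighborhood of $c_i$ in $D_i$. By compactness, there are disjoint open neighborhoods $W_i$ of the points $c_i'$ and smooth functions $\chi_i:W_i\to\mathbb R$ such that
$$z\in Y,\ z'\in W_i\quad\Longrightarrow\quad z\in D_i\ \text{ and }\ z_w=\chi_i(z').$$
Choose smooth cutoffs $0\le\rho_i\le1$, compactly supported in $W_i$ and equal to one near $c_i'$. Put $\rho=\sum_i\rho_i$, fix $R>\max_Y|z_w|$, and define
$$\Theta(z)=\Big(z',\ z_w-\sum_i\rho_i(z')\chi_i(z')+(1-\rho(z'))R\Big).$$
On $Y$, the last coordinate of $\Theta$ equals $(1-\rho(z'))(z_w+R)$. It is nonnegative, vanishes near every $c_i$, and is positive at every double point.

Next consider the vector field that equals $-\zeta_i(|y|)\,y$ in the $i$th chart and vanishes outside the charts. Here $\zeta_i$ is smooth, constant near zero, positive on $[0,R_i)$, and zero on $[R_i,\infty)$. Its flow $\Lambda_s$ preserves each $D_i$ and fixes the rest of $Y$. As $s\to\infty$, it contracts $E(C_i)$ to $c_i$.

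For large $s$, put $\Psi=\Theta\circ\Lambda_s$. Then $(\Psi\circ E)_w$ is nonnegative on $X^+$, vanishes on a neighborhood of $\bigcup_iC_i$ in $X^+$, and is positive at all the $x_i,y_i$. The diffeomorphism $\Psi$ is composed of a flow map, an orthogonal change of coordinates and a shear. Hence both $\Psi$ and $\Psi^{-1}$ belong to $\mathcal N_w$.

**Step 4: unfolding.** Define $G:X^+\to\mathbb R^w$ by taking $\Psi\circ E$ and reversing the sign of its last coordinate on $\bigcup_iN_i$. Then
$$A\circ G=\Psi\circ E\quad\text{on }X^+.\tag{2}$$
Near every point of $X^+$, including the creases, $G$ agrees either with $\Psi\circ E$ or with its reflection. A partition of unity therefore extends $G$ smoothly to $\mathbb R^w$.

By (2), $G$ can identify only the pairs $\{x_i,y_i\}$. At these two points its last coordinates are nonzero and opposite, so $G$ is injective on $X^+$.

The map $A$ is 1-Lipschitz, and $\Psi^{-1}$ is Lipschitz on bounded sets. Thus (2) and (i) give $|G(x)-G(y)|\ge c'|x-y|$ for nearby points of $X^+$. By injectivity and compactness, this holds for all pairs after decreasing $c'>0$.

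The flaps miss $P\times[-2,-1]$. There, $G=\Psi\circ E$ agrees with a map in $\mathcal N_w$. Lemma 13 now gives $H_1\in\mathcal N_w$ with $H_1=G$ on $X$. By (2), $E=\Psi^{-1}\circ A\circ H_1$ on $X$, and by (1) this is within $\varepsilon$ of $g$. ∎

### A.5 Proof of Lemma 10

Let $V\cong S^p\times\mathbb R^k$ be open in $\mathbb R^d$, with $p\ge1$, and let $\pi$ be its projection to $\mathbb R^k$. Call a $p$-cycle in $V$ a *core cycle* if it generates $H_p(V)=\mathbb Z/2$. Say that a relatively closed set $L\subset V$ *blocks* $V$ if $V\setminus L$ contains no core cycle.

If $L$ blocks $V$, then $\pi|_L$ is essential. Indeed, consider the exact sequence
$$H_c^k(V\setminus L)\to H^k_c(V)\to H^k_c(L).$$
Poincaré duality identifies the first map with $H_p(V\setminus L)\to H_p(V)$, which is zero. The second map is therefore injective, and $\pi^*:H_c^k(\mathbb R^k)\to H_c^k(V)$ is an isomorphism.

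It remains to find a blocking level set. If $\{\Phi_1=t\}$ does not block $V$, then one of the disjoint open sets $V\cap\{\Phi_1<t\}$ and $V\cap\{\Phi_1>t\}$ contains a core cycle.

*The case $d\ge3$.* In the open cube, take two standard spheres of dimensions $\lfloor(d-1)/2\rfloor$ and $\lceil(d-1)/2\rceil$ with linking number one. Let $V_1,V_2$ be disjoint product neighborhoods of them. Their normal dimensions lie between $d/2$ and $d/2+1$. Every core cycle of $V_1$ has odd linking number with every core cycle of $V_2$.

Suppose that no level set blocks either tube. Let $I_-$ be the set of $t$ for which $V_1\cap\{\Phi_1<t\}$ contains a core cycle, and define $I_+$ using $\{\Phi_1>t\}$. Cycles have compact support, so both sets are open and nonempty. They cover $\mathbb R$, and hence share a point $t$.

For this $t$, there is a core cycle $z_2$ of $V_2$ on one side of the level, and we can choose a core cycle $z_1$ of $V_1$ on the other side. A homeomorphism sufficiently close to $\Phi$ sends them into disjoint open half-spaces. Then $z_1$ bounds in the preimage of its half-space, which misses $z_2$. This contradicts their odd linking number.

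*The case $d=2$.* Let $V_1$ be an annulus around a point $x_0$, and take $t=\Phi_1(x_0)$. Suppose that a core cycle lies on one side of this level. A homeomorphism close to $\Phi$ sends it into a half-plane that misses the image of $x_0$. The cycle then bounds in $\mathbb R^2\setminus\{x_0\}$, which is false. ∎

### A.6 Proof of Lemma 11

**A degree on $L\times L$.** Let $\omega$ generate $H_c^k(\mathbb R^k)$. Choose a linear functional $c$ on $H_c^*(L)$ with $c(\pi^*\omega)=1$. For locally compact Hausdorff spaces and field coefficients, the cross product
$$H_c^*(L)\otimes H_c^*(L)\to H_c^*(L\times L)$$
is an isomorphism (Bredon, 1997, §II.15). Thus $c\otimes c$ is a functional on $H_c^*(L\times L)$. It is invariant under the swap $\mathsf T(x,y)=(y,x)$.

Let $\Omega\subset L\times L$ be open, and let $\Gamma:\Omega\to\mathbb R^{2k}$ be continuous with compact zero set $Z$. Define $\deg(\Gamma,\Omega)\in\mathbb Z/2$ as the image of the generator under
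$$H^{2k}(\mathbb R^{2k},\mathbb R^{2k}\setminus0)\xrightarrow{\Gamma^*}H^{2k}(\Omega,\Omega\setminus Z)\to H_c^{2k}(L\times L)\xrightarrow{c\otimes c}\mathbb Z/2 .$$
Excision, homotopy invariance and naturality (Spanier, 1966, Ch. 6) give the following properties.

- The degree vanishes if $Z$ is empty. It depends only on $\Gamma$ near $Z$ and is additive over disjoint open sets.
- It is unchanged by homotopies whose zeros stay in a compact subset of $\Omega$.
- It is unchanged by composing with a linear automorphism of $\mathbb R^{2k}$, and by replacing $(\Gamma,\Omega)$ with $(\Gamma\circ\mathsf T,\mathsf T\Omega)$.
- If $\Omega=(\pi\times\pi)^{-1}\Omega_0$ and $\gamma:\Omega_0\to\mathbb R^{2k}$ has compact zero set, then $\deg(\gamma\circ(\pi\times\pi),\Omega)$ is the Brouwer degree of $\gamma$ modulo two.

**Part (a).** Let $B_\pm$ be the open unit balls about $\pm2e_1$. Choose $\psi$ with $\psi(v)=(v-2e_1,0)$ on $B_+$ and $\psi(v)=(0,v+2e_1)$ on $B_-$. On $\Omega_0=B_+\times B_-$, the map $\gamma(v,v')=\psi(v)-\psi(v')$ has one nondegenerate zero, and $|\gamma|\ge1$ on the boundary.

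Take $\varepsilon=1/2$. If $|H-\psi\circ\pi|<\varepsilon$, a linear homotopy shows that $H(x)-H(y)$ has degree one on $(\pi\times\pi)^{-1}\Omega_0$. It therefore has a zero, at which $x\ne y$.

**Part (b).** For $l\ge2$, regard $(\mathbb R/2\pi\mathbb Z)\times\mathbb R^{l-1}$ as an open subset of $\mathbb R^l$ through $(\theta,u)\mapsto(e^{u_1+\mathrm i\theta},u_2,\dots,u_{l-1})$. Consider the square matrix of size $k-1$ whose rows are
$$\cos\theta\,e_j+\sin\theta\,e_{j+1}\quad(1\le j\le k-2),\qquad\sum_{j=1}^{k-1}(-\cos\theta)^{j-1}(\sin\theta)^{k-1-j}e_j .$$
The first $k-2$ rows are independent, and the last is nonzero and orthogonal to them. So the matrix is invertible. Let $B_\theta$ consist of its first $m-k$ rows, and $B'_\theta$ of the remaining rows. Then $B_{\theta+\pi}=-B_\theta$, and $B'_{\theta+\pi}$ differs from $B'_\theta$ only in the signs of its rows.

Define
$$\psi(\theta,u)=(2\theta,\,u,\,B_\theta u)\in\mathbb R^m\qquad\text{for }|u|\le1,$$
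and extend it continuously to $\mathbb R^k$ with compact support.

Let $\Omega_0$ consist of the pairs
$$v=(\vartheta-\delta,u),\qquad v'=(\vartheta+\pi+\delta,u'),\qquad|\delta|<\tfrac14,\quad|u|,|u'|<1 .$$
The swap preserves $\Omega_0$ and sends $\vartheta$ to $\vartheta+\pi$. Put
$$\xi=B'_\vartheta(u+u'),\qquad\gamma=(\psi(v)-\psi(v'),\,\xi)\in\mathbb R^{2k-1}.$$
On $\overline{\Omega_0}$, the equation $\gamma=0$ forces $\delta=0$, $u=u'$, $B_\vartheta u=0$ and $B'_\vartheta u=0$. Its solution set is therefore the circle $\delta=0$, $u=u'=0$. Up to an invertible change of target coordinates, the derivative of $\gamma$ along this circle is
$$(\delta,u,u')\mapsto\big(-4\delta,\ u-u',\ B_\vartheta(u+u'),\ B'_\vartheta(u+u')\big),$$
which is invertible. Thus, for each angle $\vartheta_0$, the map $(\gamma,\vartheta-\vartheta_0)$ has exactly one zero in $\Omega_0\cap\{|\vartheta-\vartheta_0|<1\}$, and this zero is nondegenerate.

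Let $\varepsilon=\frac12\min_{\partial\Omega_0}|\gamma|$, and suppose that an injective $(H',H'')$ as in the statement exists. Pull $\xi$ and $\vartheta$ back to $\Omega=(\pi\times\pi)^{-1}\Omega_0$, and put
$$\Gamma(x,y)=(H'(x)-H'(y),\,\xi).$$
The linear homotopy from $\gamma\circ(\pi\times\pi)$ to $\Gamma$ has no zeros over $\partial\Omega_0$. Hence the zero set $Z$ of $\Gamma$ is compact, and
$$\deg\big((\Gamma,\vartheta-\vartheta_0),\ \Omega\cap\{|\vartheta-\vartheta_0|<1\}\big)=1.\tag{3}$$

By injectivity, $Z$ is covered by the disjoint open sets $\Omega_\pm=\Omega\cap\{\pm(H''(x)-H''(y))>0\}$. It therefore splits into two compact parts. Let $n_\pm(\vartheta_0)$ be the degree in (3) with $\Omega_\pm$ in place of $\Omega$.

These two functions are locally constant in $\vartheta_0$, hence constant, and (3) gives $n_++n_-=1$. On the other hand, the swap exchanges $\Omega_+$ and $\Omega_-$ and changes only the signs of the components of $\Gamma$. So $n_+(\vartheta_0)=n_-(\vartheta_0+\pi)$, which gives $n_++n_-=0$. This is a contradiction. ∎

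## B Proof of the main results

In the upper bounds, we extend $f^*$ to a uniformly continuous map on $\mathbb R^{d_x}$ and pad vectors with zeros when needed. The network $U$ of Lemma 6 is fixed first, and its image on the cube is bounded. All later maps are continuous. The factors from $\mathcal N_w$ can therefore be replaced by actual networks with arbitrarily small error, without changing the input of any FLOOR neuron.

### B.1 Proof of Theorem 1

Put $d=d_x$, and take $V_i,\pi_i,k_i$ from Lemma 10. Choose $\psi_i$ from Lemma 11 as follows.

- If $d$ is odd, then $k_i=(d+1)/2$. Use (b) with $m=d-1$.
- If $k_i=d/2$, use (a) with $m=d$.
- If $k_i=d/2+1$, use (b) with $m=d$.

In each case $m\le d_y$, so we can pad $\psi_i$ to $d_y$ coordinates. Let $\varepsilon$ be the smallest of the resulting constants. Set $f^*=\psi_i\circ\pi_i$ on $V_i$ and $f^*=0$ elsewhere. This is continuous because $\psi_i\circ\pi_i$ has compact support in $V_i$.

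Suppose that $F$ is a network as in the theorem with $\sup_{\mathcal K}|F-f^*|<\varepsilon$. Pad its layers and its output to size $d$. After reordering, the input of the unrestricted neuron is the first coordinate of some $\Phi\in\mathcal H_d$. By Lemma 10, $\pi_i$ is essential on $L=V_i\cap\{\Phi_1=t\}$ for some $i$ and $t$.

Replace the activation of that neuron by the constant value it takes at $t$. The new network belongs to $\mathcal H_d$ and agrees with $F$ on $L$. Hence some homeomorphism $H$ of $\mathbb R^d$ has its first $d_y$ coordinates within $\varepsilon$ of $\psi_i\circ\pi_i$ on $L$. This contradicts Lemma 11, applied to $H|_L$ in the first two cases and to $(H|_L,0)$ in the third. ∎

### B.2 Proof of Theorem 2

Suppose that $d_y\le d_x$, so that $w=d_x$. Lemma 6 gives an $a$-complex $P$ with $w=2a+2\ge4$. Apply Lemma 8 to $g=f^*\circ r$ on $P\times[0,1]$. Then
$$H_2\circ A\circ H_1\circ S\circ U$$
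is arbitrarily close to $f^*\circ r\circ S\circ U$, which converges uniformly to $f^*$ as $\delta\to0$. The only exceptional neurons are the FLOOR in $U$ and the ABS in $A$.

The case $d_y>d_x$ is covered by the second statement of Theorem 3, proved next. ∎

### B.3 Proof of Theorem 3

We first claim that, with $n$ inputs, one FLOOR neuron suffices at any width $w\ge\max(n+1,d_y)$.

- If $n$ is even, Lemma 6 gives an $a$-complex $P$ with $2a+3=n+1\le w$. Apply Lemma 7 to $f^*\circ r$ on $P\times[0,1]$.
- If $n$ is odd, apply Lemma 6 in dimension $n+1$ to the input $(x,0)$, and then set the interval coordinate to zero. Now $2a+2=n+1\le w$. Apply Lemma 7 to $f^*\circ r_1$ on $P\times\{0\}$.

In both cases, we conclude as in B.2. This proves the claim and settles the case $d_y>d_x$.

Now let $d_y\le d_x=n$, so that $n\ge2$. Write $x=(x',t)$. One layer of width $n$, with one FLOOR neuron, computes
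$$y=x'+2\lfloor Nt\rfloor e_1\in\mathbb R^{n-1}.$$
The cubes $[0,1]^{n-1}+2je_1$, $0\le j\le N$, are disjoint. So there is a continuous map $g$ on $\mathbb R^{n-1}$ that satisfies $g(x'+2je_1)=f^*(x',j/N)$ on these cubes. For large $N$, $g(y)$ is uniformly close to $f^*(x)$.

By the claim with $n-1$ inputs, $g$ can be approximated on a box containing the cubes at width $n$, using one more FLOOR neuron. If $d_y=1$, the shear $(y,0)\mapsto(y,g(y))$ computes $g$ with no further exceptional neuron. ∎

### B.4 Proof of Corollary 4

On bounded sets, Cai's UOE function $\rho$ represents leaky-ReLU with slope $1/4$ (Cai, 2023, §3). It also represents ABS, because $\rho(8+t)=1+2|t|$ for $|t|\le1$. Theorems 2 and 3 therefore give the first statement, except when $d_x=d_y=2$.

In that case, the FLOOR layer in B.3 reduces the problem to one input. We then apply Theorem 5 of Cai (2023), which states that UOE networks of width $d_y$ are dense in $C([0,1],\mathbb R^{d_y})$.

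For the second statement, let $F:\mathbb R^d\to\mathbb R^d$ be a network of width at most $d$ with arbitrary continuous activations, where $d\ge2$. In $\mathbb R^{d+1}$, an activation $\sigma$ can be applied to one coordinate by
$$(x,z)\mapsto(x,0)\mapsto(x,\sigma(x_1))\mapsto(\sigma(x_1),x_2,\dots,x_d,0).$$
These steps are an affine map, a shear and an affine map, all of which belong to $\mathcal H_{d+1}$. Hence $(x,z)\mapsto(F(x),0)$ belongs to $\mathcal H_{d+1}$.

Thus, on $\mathcal K$, the network $F$ is a uniform limit of the first $d$ coordinates of continuous injective maps into $\mathbb R^{d+1}$. Apply Lemma 11(b) with $k=m=d$, with $L$ the interior of $\mathcal K$, and with $\pi:L\to\mathbb R^d$ a homeomorphism. It follows that $F$ has uniform error at least $\varepsilon$ on the target $\psi\circ\pi$, extended by zero to $\mathcal K$. At least one discontinuous neuron is therefore necessary. ∎
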